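# A holomorphic Eckart–Young theorem and the interpolation of low-rank factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform error bounds for interpolating the low-rank factors of a matrix curve require factors of uniform smoothness. The truncated singular value decomposition does not provide them. We show that such factors exist nevertheless, without a singular value gap and without an increase in rank.

Let $A$ be a holomorphic matrix function of one variable with Frobenius norm at most one on a Bernstein ellipse. Suppose that its best rank-$r$ approximation error is at most $\mu$ at each point of the ellipse. On any smaller ellipse, $A$ is then within $\mu^{1/2}$ of a product of two uniformly bounded holomorphic factors of inner dimension $r$, up to a multiplier that is polynomial in $r$ and $\log(1/\mu)$ and independent of the size of $A$. The exponent $1/2$ is optimal. For real $A$ and real factors, we obtain the exponent $1/4$.

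If the pointwise error is known only on the real interval, the best exponent for inner dimension $s\ge r$ is at most $1-r/(s+1)$. On sufficiently thin ellipses, real factors come arbitrarily close to a quarter of this value and, for $s\ge4$, to $1-2r/(s+1)$. No comparable statement holds for uniformly Lipschitz column-orthogonal factors.

## 1. Introduction

For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, the classical low-rank approximation problem is:

> Find $L$ with $r$ columns and $R$ with $r$ rows such that $\|A-LR\|_F$ is minimal.

By the Eckart–Young theorem, the truncated singular value decomposition (SVD) is a solution, with error
$$
e_r(A)=\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}.
$$

In parametric dimension reduction, $A=A(t)$ depends on $t\in[-1,1]$, and the factors are sampled and interpolated. Zimmermann [20] does this for the SVD by Hermite interpolation on the Stiefel manifold. The accuracy of such a scheme is governed by the derivatives of the factors, and these are not controlled by the derivatives of $A$. The truncated SVD can jump where $\sigma_r=\sigma_{r+1}$. Even for $A(t)=(t,\delta)^T$, the left singular vector turns with speed $1/\delta$ at $t=0$.

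We therefore consider the following problem.

> Given a bounded analytic matrix function $A$ that is close to rank $r$ at each parameter value, find bounded analytic factors $L,R$ with $LR\approx A$. The bounds and the domain of analyticity must not depend on the size of $A$, on singular value gaps, or on the accuracy.

An elementary solution is to concatenate truncated SVDs at Chebyshev nodes. For an accuracy of about $\varepsilon$, this takes an inner dimension of order $r\log(1/\varepsilon)$. The question is what can be achieved with inner dimension $r$, or a fixed multiple of $r$.

### 1.1. Original contributions

All results concern one parameter and functions that are holomorphic, with Frobenius norm at most one, on a Bernstein ellipse. The factors are holomorphic and bounded on a smaller ellipse.

(1) We solve the problem with inner dimension exactly $r$.

(i) If $e_r(A(z))\le\mu$ on the ellipse, the error is at most $Cr^2\log^5(er/\mu)\,\mu^{1/2}$. For real $A$ and real factors, the bound holds with $\mu^{1/4}$ (Theorem 2.3).

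(ii) The exponent $1/2$ cannot be improved for any $r$ (Theorem 5.1).

(2) We treat the weaker hypothesis $e_r(A(t))\le\varepsilon$ for $t\in[-1,1]$ only. Let $\theta^*(r,s)$ be the supremum of the exponents $\beta$ for which real $A$ admit real factors of inner dimension $s$ with uniform error $O(\varepsilon^\beta)$, on an ellipse that may depend on $\beta$. Theorems 3.2 and 5.1 give
$$
\frac14\Big(1-\frac r{s+1}\Big)\le\theta^*(r,s)\le1-\frac r{s+1},
\qquad
\theta^*(r,s)\ge1-\frac{2r}{s+1}\quad(s\ge4).
$$
Thus both $\theta^*$ and $1-\theta^*$ are determined up to absolute constant factors.

As a consequence, cubic Hermite interpolation of these factors adds an error $O(h^4)$ whose constant depends only on the smaller ellipse. We also show that column-orthogonal factors cannot have the same uniformity (Section 4).

### 1.2. Related work

Interpolation of orthonormal bases and subspaces is an established tool in model reduction [1, 20]. Error bounds for Hermite interpolation on matrix manifolds appear in [13, 10]. They take a smooth manifold-valued curve as given. An analytic matrix curve has an analytic SVD [2], but the example above shows that its domain of analyticity is not uniform.

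Franco [6] proves that best low-rank approximations can be chosen measurably, and continuously under a gap condition. Kressner and Lam [11] show that a constant Gaussian sketch gives near-optimal errors for parameter-dependent matrices. They project at each parameter value separately, and the result can be discontinuous [11, Remark 1]. Algorithms for nearby matrix polynomials of lower rank are studied in [4]. For holomorphic functions of exact rank $r$, bounded factors are given by the classical inner–outer factorization [9]. We are not aware of an earlier estimate that makes this fact stable at fixed rank, with an exponent independent of the size and the degree.

Several ideas in the proofs are borrowed. Estimating $\bar\partial$ of a pseudoinverse by the Laplacian of a log-determinant comes from the matrix corona problem [17]. Placing the zeros of a Blaschke product where a function is small goes back to Carleson [3]. We select them by a maximal-volume principle in the spirit of [7]. The sketching estimate follows [8], and the expected determinants in Section 3 are those of volume sampling [5]. Section 3 also uses Skoda's division theorem [14]. The first example in Section 5 exploits the quadratic loss in the corona problem [15].

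### 1.3. Organization

Section 2 proves the fixed-rank theorem. Section 3 propagates errors from the real interval into the complex plane and analyzes oversampling. Section 4 draws the consequences for interpolation. Section 5 contains the extremal examples, and Section 6 concludes. Classical tools are stated in Appendix A.

### 1.4. Notational specifics

The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The unit disc is $\mathbb D$, its boundary is $\mathbb T$, and $dS$ is area measure. We write $\partial,\bar\partial$ for the Wirtinger derivatives.

For $\rho>1$, $E_\rho$ is the open ellipse with foci $\pm1$ and sum of semi-axes $\rho$. The class $\mathcal A_\rho$ consists of all holomorphic $A:E_\rho\to\mathbb C^{n\times m}$, of any size, with $\|A(z)\|_F\le1$. A function $f$ is called *real* if $f(\bar z)=\overline{f(z)}$.

A *bounded pair of width $s$* on $E_{\rho'}$ consists of holomorphic functions $L:E_{\rho'}\to\mathbb C^{n\times s}$ and $R:E_{\rho'}\to\mathbb C^{s\times m}$ with
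$$
\|L(z)\|_2\le1,\qquad\|R(z)\|_F\le3 .
$$
Its *error* is $\sup_{E_{\rho'}}\|A-LR\|_F$. The zero pair has error at most one. Unless stated otherwise, constants $C$ depend only on the ellipses involved.

## 2. Holomorphic approximation at fixed rank

Let $1<\rho'<\rho$, let $A\in\mathcal A_\rho$, and suppose that $e_r(A(z))\le\mu$ on $E_\rho$, where $0<\mu\le1$. By a conformal map (A.1), we regard $A$ as a function on $|z|<b$ that is to be approximated on $|z|\le a$, where $a<1<b$.

We treat two cases together. In the *complex case*, set $\eta=\mu^{1/2}$. In the *real case*, $A$ is real, real factors are sought, and $\eta=\mu^{1/4}$. We may assume $\eta\le1/2$ and, after appending zero columns, $m\ge r$. Write
$$
\ell=\log(er/\mu),\qquad \omega(z)=\min\Big\{1,\frac{\eta^2}{1-|z|}\Big\}.
$$

We first construct $A\approx XY$, where $X$ is holomorphic and $Y$ is only smooth. The defect $\bar\partial Y$ will lie in directions that $X$ nearly annihilates. We then split off from $X$ an approximate right divisor $Q$ that is small in these directions. Both $XQ^{-1}$ and $QY$ are then nearly holomorphic.

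### 2.1. The pointwise construction

For a holomorphic $n\times r$ function $X$, let
$$
M=X^*X+\mu^2I,\qquad Y=M^{-1}X^*A. \tag{2.1}
$$

**Lemma 2.1.** *There is a holomorphic $X$ on $|z|<b$, real if $A$ is real, such that $\|X\|_2,\|X'\|_2\le1$ on $\overline{\mathbb D}$ and*
$$
\int_{\mathbb T}\big(\|A-XY\|_F+\mu\|Y\|_F\big)\,|d\zeta|\le C\mu r\ell^{3/2}, \tag{2.2}
$$
$$
\int_{\mathbb D}(\eta+\omega)\,\|M^{1/2}\bar\partial Y\|_F\,dS\le C\mu\eta\,r^{3/2}\ell^2 . \tag{2.3}
$$

*Proof.* Let $\Omega_0,\Omega_1$ be independent real standard Gaussian $m\times r$ matrices, and set
$$
\Omega(z)=\frac{\Omega_0+z\Omega_1}{C_1\sqrt r},\qquad X=A\Omega .
$$
Then $\mathbb E\|X(z)\|_F^2\le(1+b^2)/C_1^2$ for $|z|<b$. Integrate over this disc and apply the Cauchy estimates and Markov's inequality. For a suitable $C_1=C_1(b)\ge1$, with probability at least $3/4$,
$$
\|X\|_2,\ \|X'\|_2\le1\quad\text{for }|z|\le(1+b)/2. \tag{2.4}
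$$

Let $\Pi=I-XM^{-1}X^*$, which is positive definite. The matrix $Y$ solves a regularized least-squares problem with minimal value
$$
\tau^2:=\min_Z\big(\|A-XZ\|_F^2+\mu^2\|Z\|_F^2\big)=\|\Pi^{1/2}A\|_F^2\le1 .
$$

Fix a non-real $z\in\overline{\mathbb D}$. Let $V$ hold $r$ leading right singular vectors of $A(z)$, and put $A_\perp=A(I-VV^*)$ and $\Gamma=V^*\Omega$. The trial matrix $Z=\Gamma^{-1}V^*$ gives $A-XZ=A_\perp-A_\perp\Omega\Gamma^{-1}V^*$. Hence
$$
\tau^2\le2\mu^2+\big(2\|A_\perp\Omega\|_F^2+\mu^2\big)\|\Gamma^{-1}\|_F^2 .
$$
Since $\mathbb E\|A_\perp\Omega\|_F^2\le2\mu^2$, the Gaussian tail bound gives $\|A_\perp\Omega\|_F^2\le C\ell\mu^2$ outside an event of probability at most $\mu^2$.

We have $\|\Gamma^{-1}\|_F^2=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance of column $i$ of $\Gamma$ from the span of the others. Conditionally on the other columns,
$$
C_1\sqrt r\,\delta_i=\Big|\sum_k\bar y_k(g_k+zg_k')\Big|
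$$
with a unit vector $y\in\mathbb C^m$ and independent standard normal variables $g_k,g_k'$. The $k$th summand is a planar Gaussian whose covariance has determinant $|y_k|^4|\operatorname{Im}z|^2$. By Minkowski's determinant inequality, the sum has density at most $1/(2\pi|\operatorname{Im}z|)$. Thus $\Gamma$ is almost surely invertible, and
$$
\mathbb P(\delta_i\le x)\le\frac{Crx^2}{|\operatorname{Im}z|},
\qquad
\mathbb E\min\{\delta_i^{-2},\mu^{-2}\}\le\frac{Cr\ell}{|\operatorname{Im}z|}.
$$
Together with $\tau\le1$, this yields
$$
\mathbb E\,\tau(z)^2\le\min\{1,\ C\mu^2r^2\ell^2/|\operatorname{Im}z|\}.
$$
The arc-length integral of the right-hand side over any circle $|z|=x\le1$ is at most $C\mu^2r^2\ell^3$. Moreover, $\int_0^1(\eta+\omega(x))^2dx\le C\eta^2$. By Markov's inequality, we can fix $\Omega$ such that (2.4) holds and
$$
\int_{\mathbb T}\tau^2|d\zeta|\le C\mu^2r^2\ell^3,\qquad
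\int_{\mathbb D}(\eta+\omega)^2\tau^2\,dS\le C\mu^2\eta^2r^2\ell^3. \tag{2.5}
$$
The first inequality implies (2.2).

Differentiating (2.1) gives $\bar\partial Y=M^{-1}X'^*\Pi A$. For $u=\log\det(M/\mu^2)$, one finds
$$
\partial\bar\partial u=\operatorname{tr}(M^{-1}X'^*\Pi X')=\|M^{-1/2}X'^*\Pi^{1/2}\|_F^2=:\kappa^2 .
$$
Therefore $\|M^{1/2}\bar\partial Y\|_F\le\kappa\tau$. By (2.4), $0\le u\le2r\ell$ for $|z|\le(1+b)/2$. Let $\chi\ge0$ be a smooth cutoff supported in this disc and equal to one on $\mathbb D$. Then
$$
\int_{\mathbb D}\kappa^2dS\le\int\chi\,\partial\bar\partial u\,dS=\int u\,\partial\bar\partial\chi\,dS\le Cr\ell .
$$
Now (2.3) follows from (2.5) and the Cauchy–Schwarz inequality. ∎

### 2.2. An approximate divisor

A square rational matrix function is *inner* if it has no poles in $\overline{\mathbb D}$ and is unitary on $\mathbb T$.

**Lemma 2.2.** *For $X$ as in Lemma 2.1, there are a rational inner $r\times r$ function $Q$ and a function $L$, holomorphic near $\overline{\mathbb D}$, such that*
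$$
\|X-LQ\|_2\le Cr\ell^3\eta\quad\text{on }\mathbb T, \tag{2.6}
$$
$$
|Q(z)w|\le2\eta+\omega(z)\quad\text{whenever }z\in\mathbb D,\ |w|\le1,\ |X(z)w|\le\mu. \tag{2.7}
$$
*In the real case, $Q$ and $L$ are real.*

*Proof. Step 1: Atoms.* We work in $L^2(\mathbb T;\mathbb C^r)$ with normalized measure and denote its Hardy subspace by $H^2$. For $z\in\mathbb D$ and $w\in\mathbb C^r$, the *atom*
$$
\varphi_{z,w}(\zeta)=\frac{\sqrt{1-|z|^2}}{\zeta-z}\,w
$$
has norm $|w|$ and is orthogonal to $H^2$.

If $K$ is spanned by finitely many atoms, then $H^2\oplus K=Q_K^{-1}H^2$ with a rational inner function $Q_K$. It can be taken real if $K$ is invariant under conjugation; see (A.2). Multiplication by $Q_K$ is unitary, it maps $H^2\oplus K$ onto $H^2$, and $Q_K\varphi_{z,w}-\varphi_{z,Q_K(z)w}\in H^2$. Hence it maps the component of $\varphi_{z,w}$ orthogonal to $K$ to $\varphi_{z,Q_K(z)w}$. In particular,
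$$
\operatorname{dist}(\varphi_{z,w},K)=|Q_K(z)w|. \tag{2.8}
$$

Suppose that $Q_K$ is real and $\operatorname{Im}z\ge\eta^2$. The components of $\varphi_{z,w}$ and $\varphi_{\bar z,\bar w}$ orthogonal to $K$ have the same length $v=|Q_K(z)w|$. Their inner product has modulus at most $v^2(1-|z|^2)/|1-z^2|$. The sine $\varsigma$ of the angle between them therefore satisfies
$$
\varsigma\ge\frac{|z-\bar z|}{|1-z^2|}\ge\eta^2. \tag{2.9}
$$

*Step 2: Selection.* The following groups of atoms are admissible. In each of them, $|z|\le1-\eta^2$ and $|w|\le1$.

- In the complex case: single atoms with $|X(z)w|\le\eta^2$, at price $\eta$.
- In the real case: single atoms with real $z,w$ and $|X(z)w|\le2\eta^2$, at price $\eta$.
- In the real case: pairs $\varphi_{z,w},\varphi_{\bar z,\bar w}$ with $\operatorname{Im}z\ge\eta^2$ and $|X(z)w|\le\eta^4$, at price $\eta^4$.

The volume of a list of atoms is the square root of its Gram determinant. Among all finite lists of admissible groups, maximize the volume divided by the product of the prices. The empty list has value one.

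The maximum exists. Indeed, the admissible atoms form a compact set, so they lie arbitrarily close to finite-dimensional subspaces. The $J$th root of the largest volume of $J$ atoms therefore tends to zero as $J\to\infty$, and only lists of bounded length compete.

Let $\varphi_j=\varphi_{z_j,w_j}$ be the atoms of a maximizer. They are linearly independent. Let $K$ be their span, let $Q=Q_K$, and let $d_j$ be the distance of $\varphi_j$ from the span of all the others.

Removing a group does not increase the value. For a single atom, this gives $d_j\ge\eta$. For a pair, it gives $v^2\varsigma\ge\eta^4$, with $v,\varsigma$ taken relative to the span of the other groups. By (2.9), $d_j=v\varsigma\ge\eta^3$. In all cases,
$$
d_j\ge\eta^3,\qquad |X(z_j)w_j|\le2\eta\,d_j. \tag{2.10}
$$

*Step 3: Proof of (2.7).* Adding a group does not increase the value either. By (2.8), $|Q(z)w|\le\eta$ for every admissible single atom. For an admissible pair, $v^2\varsigma\le\eta^4$ and (2.9) give the same bound.

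For $|z|>1-\eta^2$, (2.7) is trivial because $\omega(z)=1$. It remains to consider the real case with $|z|\le1-\eta^2$ and $|\operatorname{Im}z|<\eta^2$. Put $x=\operatorname{Re}z$. Then $|X(x)w|\le\eta^4+\eta^2\le2\eta^2$. Since $X(x)$ is real, both $(x,\operatorname{Re}w)$ and $(x,\operatorname{Im}w)$ are admissible, so $|Q(x)w|\le2\eta$. The Cauchy estimate gives $\|Q(z)-Q(x)\|_2\le\eta^2/(1-|z|)$, and (2.7) follows.

*Step 4: Counting the nodes.* Consider the atoms whose nodes lie in a disc $|z-\xi|\le(1-|\xi|)/2$. The identity
$$
\frac1{\zeta-z}=\sum_{i<k}\frac{(z-\xi)^i}{(\zeta-\xi)^{i+1}}+\Big(\frac{z-\xi}{\zeta-\xi}\Big)^k\frac1{\zeta-z}
$$
shows that they lie within $2^{-k}$ of a space of dimension $kr$. If there were $kr+1$ of them, some linear combination with largest coefficient one would have norm at most $(kr+1)2^{-k}$. For $k=\lceil C\ell\rceil$, this contradicts $d_j\ge\eta^3$. Each such disc thus contains at most $Cr\ell$ nodes.

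Fix $\zeta\in\mathbb T$ and split the ring $2^{-i-1}<1-|z|\le2^{-i}$ into $2^i$ equal sectors. Each sector is covered by a bounded number of the above discs. On the $p$th sector from $\zeta$, in either direction, $(1-|z|^2)/|\zeta-z|\le C/p$. Only rings with $i\le C\ell$ contain nodes. Summation gives
$$
\sum_j\frac{1-|z_j|^2}{|\zeta-z_j|}\le Cr\ell^3. \tag{2.11}
$$

*Step 5: Proof of (2.6).* The columns of $Q^{-1}$ lie in $H^2\oplus K$. Hence $Q^{-1}=H+\sum_j\varphi_jc_j^T$ with $H$ holomorphic near $\overline{\mathbb D}$ and $c_j\in\mathbb C^r$.

Let $Q_j$ be the inner function belonging to the span of all atoms except $\varphi_j$. The only singularity of $Q_jQ^{-1}$ in $\mathbb D$ is a simple pole at $z_j$. By (2.8), its residue has norm $\sqrt{1-|z_j|^2}\,d_j|c_j|$. After multiplication by $(\zeta-z_j)/(1-\bar z_j\zeta)$, this function is holomorphic in $\mathbb D$ and unitary on $\mathbb T$. The maximum principle therefore bounds the residue by $1-|z_j|^2$, so that
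$$
|c_j|\le\sqrt{1-|z_j|^2}\,/\,d_j .
$$
The Hardy projection of $XQ^{-1}$ is
$$
L=XQ^{-1}-\sum_j\frac{\sqrt{1-|z_j|^2}}{\zeta-z_j}\,X(z_j)w_jc_j^T .
$$
It is holomorphic near $\overline{\mathbb D}$, and it is real if $X$ and $Q$ are. By (2.10) and (2.11), the sum has norm at most $Cr\ell^3\eta$ on $\mathbb T$. Since $Q$ is unitary there, (2.6) follows. ∎

### 2.3. Transfer to holomorphic factors

If the right-hand side of (2.6) exceeds one, the zero pair already satisfies the bound derived below. Otherwise, $\|L\|_2\le2$ on $\overline{\mathbb D}$. Define
$$
R(z)=\frac1{2\pi i}\oint_{\mathbb T}\frac{Q(\zeta)Y(\zeta)}{\zeta-z}\,d\zeta .
$$
This function is holomorphic in $\mathbb D$, and it is real in the real case. Cauchy's formula for $A$ and Stokes' theorem give
$$
\begin{aligned}
A(z)-L(z)R(z)={}&\frac1{2\pi i}\oint_{\mathbb T}\frac{(A-XY)(\zeta)+\big((X-LQ)Y\big)(\zeta)}{\zeta-z}\,d\zeta\\
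&+\frac1\pi\int_{\mathbb D}\frac{L(\xi)-L(z)}{\xi-z}\,Q(\xi)\,\bar\partial Y(\xi)\,dS(\xi).
\end{aligned}
$$

Let $|z|\le a$. By (2.2) and (2.6), the first term has Frobenius norm at most $Cr^2\ell^{9/2}\eta$.

In the second term, the difference quotient is holomorphic in $\xi$ and is bounded by $4/(1-a)$. For a unit vector $y$, the vector $w=\mu M^{-1/2}y$ satisfies $|w|\le1$ and $|Xw|\le\mu$. Thus (2.7) gives
$$
\|QM^{-1/2}\|_2\le(2\eta+\omega)/\mu .
$$
By (2.3), the second term has norm at most $Cr^{3/2}\ell^2\eta$.

Finally, (A.4) turns $L,R$ into a bounded pair. This establishes the main result.

**Theorem 2.3.** *Let $1<\rho'<\rho$, $r\ge1$ and $0<\mu\le1$. Let $A\in\mathcal A_\rho$ satisfy $e_r(A(z))\le\mu$ for all $z\in E_\rho$. Then there is a bounded pair of width $r$ on $E_{\rho'}$ with*
$$
\sup_{z\in E_{\rho'}}\|A(z)-L(z)R(z)\|_F\le C\,r^2\log^5(er/\mu)\,\mu^{1/2}.
$$
*If $A$ is real, there is a real bounded pair of width $r$ for which the bound holds with $\mu^{1/4}$ in place of $\mu^{1/2}$. The constant $C$ depends only on $\rho$ and $\rho'$.*

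**Remark 1.** For real $A$, taking the real part of the complex approximant on $[-1,1]$ gives real factors of width $2r$ with the exponent $1/2$.

## 3. Error propagation and oversampling

Singular value information is often available for real parameters only. Individual singular values do not propagate well into the complex plane, but sums of squared minors do. Let $v_j(z)$ be $j!$ times the sum of the squared moduli of all $j\times j$ minors of $A(z)$. Equivalently,
$$
v_j=\sum\sigma_{i_1}^2\cdots\sigma_{i_j}^2,\qquad v_0=1, \tag{3.1}
$$
where the sum runs over ordered tuples of distinct indices.

**Lemma 3.1.** *Let $A\in\mathcal A_\rho$ satisfy $e_r(A(t))\le\varepsilon$ on $[-1,1]$, where $0<\varepsilon\le1$. Let $0<\gamma<1$ and $\lambda=\varepsilon^{1-\gamma}$. On $E_{\rho^\gamma}$,*
$$
v_j\le2^j\lambda^{2(j-r)}\quad(j\ge0),\qquad e_s(A)\le\sqrt2\,\lambda^{1-r/(s+1)}\quad(s\ge r).
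$$

*Proof.* We have $v_j\le\|A\|_F^{2j}\le1$ on $E_\rho$, which settles $j\le r$. Let $j>r$. A tuple in (3.1) contains at most $r$ indices from $\{1,\dots,r\}$. On $[-1,1]$, it follows that
$$
v_j\le\sum_{i\le r}\binom ji\varepsilon^{2(j-i)}\le2^j\varepsilon^{2(j-r)}.
$$
The two-constants theorem (A.6) gives the first claim.

For the second, sum over the indices of $v_{s+1}$ one at a time. Each index must avoid at most $s$ others, so each summation contributes a factor of at least $e_s(A)^2$. Hence $e_s(A)^{2(s+1)}\le v_{s+1}$. ∎

**Theorem 3.2.** *Let $A\in\mathcal A_\rho$ be real with $e_r(A(t))\le\varepsilon$ on $[-1,1]$, where $0<\varepsilon\le1$. Let $0<\gamma<1$, $1<\rho'<\rho^\gamma$ and $s\ge r\ge1$, and put*
$$
\lambda=\varepsilon^{1-\gamma},\qquad\theta=1-\frac r{s+1}.
$$

*(a) There is a real bounded pair of width $s$ on $E_{\rho'}$ with error at most $Cs^2\log^5(es/\lambda)\,\lambda^{\theta/4}$. With complex factors, $\theta/4$ can be replaced by $\theta/2$.*

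*(b) If $s\ge4$, there is a real bounded pair of width $s$ on $E_{\rho'}$ with error at most*
$$
C\log^{1/2}(e/\lambda)\,\lambda^{1-2r/(s+1)} .
$$

*The constant $C$ depends only on $\rho,\rho',\gamma$.*

*Proof.* Part (a) is Theorem 2.3, applied on $E_{\rho^\gamma}$ with rank $s$ and $\mu=\min\{1,\sqrt2\lambda^\theta\}$.

For (b), apply (A.1) to $E_{\rho'}\subset E_{\rho^\gamma}$. The bounds of Lemma 3.1 then hold near $\overline{\mathbb D}$. For $g\in\mathbb R^m$ and $\Omega\in\mathbb R^{m\times s}$, define
$$
\mathcal J(g,\Omega)=\min_y\int_{\mathbb D}\big(|A(g-\Omega y)|^2+\lambda^2|y|^2\big)\,dS,
$$
where $y:\mathbb D\to\mathbb C^s$ is holomorphic and square integrable. The minimizer is unique, real and linear in $g$. Write it as $y=R_\Omega g$. For a standard Gaussian vector $g$,
$$
\mathbb E_g\,\mathcal J(g,\Omega)\ge\int_{\mathbb D}\|A-A\Omega R_\Omega\|_F^2\,dS. \tag{3.2}
$$
Put $N=s+1$. We estimate $\mathbb E\mathcal J(\Xi)$ for a standard Gaussian $m\times N$ matrix $\Xi=(g,\Omega)$.

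Fix $\Xi$ for the moment. By (A.3), factor
$$
W=I+\lambda^{-2}\Xi^TA^*A\Xi=G^*G\quad\text{on }\mathbb T,
$$
and put $F=G^{-1}$. The matrix obtained by stacking $\lambda^{-1}A\Xi F$ on $F$ is an isometry on $\mathbb T$, hence a contraction in $\mathbb D$.

Let $O$ be a real orthogonal $N\times N$ matrix with first column $u$, and let $f=u^TF$. Then $|f|\le1$, and $|f|$ is bounded away from zero. Let $1<\alpha\le3/2$. Skoda's theorem (A.5) gives a holomorphic $c$ with $fc=1$ and
$$
\int_{\mathbb D}|c|^2dS\le\frac\alpha{\alpha-1}\int_{\mathbb D}|f|^{-2\alpha-2}dS .
$$
The vector $O^TFc$ has first entry one. Write it as $(1,-y^T)^T$ and use $y$ as a trial function for the matrix $\Xi O$. The contraction property gives
$$
\mathcal J(\Xi O)\le\lambda^2\frac\alpha{\alpha-1}\int_{\mathbb D}|u^TF|^{-2\alpha-2}dS. \tag{3.3}
$$

Now let $O$ be Haar distributed. Computing the volume of the ellipsoid $\{x\in\mathbb R^N:|x^TF(z)|\le1\}$ in polar coordinates gives
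$$
\mathbb E_u|u^TF(z)|^{-N}=\det\big(\operatorname{Re}(FF^*)(z)\big)^{-1/2}\le|\det G(z)|.
$$
The inequality follows from the concavity of $\log\det$, because $\operatorname{Re}(FF^*)$ is the mean of $FF^*$ and its conjugate. Since $2\alpha+2\le5\le N$, Jensen's inequality yields
$$
\mathbb E_u|u^TF(z)|^{-2\alpha-2}\le\big(|\det G(z)|^2\big)^{(\alpha+1)/N}.
$$

By subharmonicity, $|\det G(z)|^2$ is at most the Poisson integral of $\det W$. Expand $\det W$ in principal minors and use the Cauchy–Binet formula. Distinct $j\times j$ minors of a standard Gaussian $m\times j$ matrix are uncorrelated and have second moment $j!$. By Lemma 3.1,
$$
\mathbb E_\Xi\det W(\zeta)=\sum_{j=0}^N\binom Nj\lambda^{-2j}v_j(\zeta)\le3^N\lambda^{-2r}.
$$
Put $T=3\lambda^{-2r/N}$. The matrices $\Xi O$ and $\Xi$ have the same distribution. Averaging (3.3) and applying Jensen's inequality again, we obtain
$$
\mathbb E\mathcal J(\Xi)\le\pi\lambda^2\frac\alpha{\alpha-1}T^{\alpha+1}.
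$$
For $\alpha=1+1/(2\log T)$, the right-hand side is at most $C\log(e/\lambda)\,\lambda^2T^2$.

By (3.2), for some $\Omega$ the holomorphic function $A-A\Omega R_\Omega$ has squared $L^2(\mathbb D)$-norm at most this quantity. The mean value inequality gives the claimed bound on $|z|\le a$. Apply (A.4) to $A\Omega$ and $R_\Omega$. ∎

**Remark 2.** The constant in (b) is independent of $r$ and $s$. Decay rates of the pointwise errors $\varepsilon_r=\max_te_r(A(t))$ therefore carry over to real bounded pairs.

(i) If $\varepsilon_r\le C_0\exp(-c_0r^\beta)$ for all $r$, then width $s$ gives an error of at most $C\exp(-cs^\beta)$.

(ii) If $\varepsilon_r\le C_0r^{-\beta}$ for all $r$ and $0<\beta'<\beta$, then width $s$ gives an error of at most $Cs^{-\beta'}$.

To see this, take $\gamma$ small and $r=\lfloor\gamma s\rfloor$, so that the exponent of $\varepsilon$ in (b) is at least $(1-\gamma)(1-2\gamma)$. For small $s$, use the zero pair. Here $\rho',C,c$ depend only on $\rho,C_0,c_0,\beta,\beta'$.

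## 4. Cubic Hermite interpolation of the factors

### 4.1. Bounded pairs

**Corollary 4.1.** *Let $L,R$ be a bounded pair on $E_{\rho'}$ with error $\Delta$. Let $L_h,R_h$ be their piecewise cubic Hermite interpolants on a grid in $[-1,1]$ with largest step $h$. Then*
$$
\max_{t\in[-1,1]}\|A(t)-L_h(t)R_h(t)\|_F\le\Delta+Ch^4 .
$$
*For Chebyshev interpolants of degree $k$, the bound is $\Delta+C\rho'^{-k}$. In both cases, $C$ depends only on $\rho'$.*

*Proof.* The Cauchy estimates bound $\|L^{(4)}\|_2$ and $\|R^{(4)}\|_F$ on $[-1,1]$. Apply the scalar Hermite bound $h^4\max|f^{(4)}|/384$ to all real-linear functionals of norm one. This gives $\|L-L_h\|_2+\|R-R_h\|_F\le Ch^4$. Now use
$$
LR-L_hR_h=(L-L_h)R+L_h(R-R_h).
$$
For Chebyshev interpolation, use [16, Theorem 8.2] in the same way. ∎

### 4.2. Column-orthogonal factors

Let $St(n,s)=\{U\in\mathbb R^{n\times s}:U^TU=I\}$. The left factor of a bounded pair is allowed to lose rank. The next statement shows that it cannot be replaced by a uniformly smooth Stiefel curve, even if the pointwise error is zero.

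**Proposition 4.2.** *Let $\rho>1$, $\Lambda\ge1$ and $s\ge r\ge1$. There is a real polynomial $A\in\mathcal A_\rho$ with $r$ columns and $n\ge2s$ rows such that every curve $U:[-1,1]\to St(n,s)$ that is $\Lambda$-Lipschitz in the spectral norm satisfies*
$$
\max_t\|(I-U(t)U(t)^T)A(t)\|_F\ge\tfrac14(24\rho\Lambda)^{-2s/r}.
$$

*Proof.* Put $k=\lceil2s/r\rceil$, $n=kr$ and $\delta=1/(8\Lambda)$. With the Chebyshev polynomials $T_j$, define
$$
A(z)=c\,\big(1,\sqrt2T_1(z/\delta),\dots,\sqrt2T_{k-1}(z/\delta)\big)^T\otimes I_r,
\qquad c=\frac1{\sqrt{2n}}\Big(\frac\delta{3\rho}\Big)^{k-1}.
$$
Since $|T_j(x)|\le(2|x|+1)^j$, we have $A\in\mathcal A_\rho$. For the arcsine probability measure $\nu$ on $[-\delta,\delta]$, orthogonality gives $\int AA^Td\nu=c^2I_n$.

On this interval, $\|U(t)U(t)^T-U(0)U(0)^T\|_2\le1/4$. The $L^2(\nu)$-norm of the projection error is therefore at least
$$
c\sqrt{n-s}-\tfrac14c\sqrt n\ \ge\ \tfrac14\Big(\frac\delta{3\rho}\Big)^{k-1}.
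$$
The claim follows because $k-1\le2s/r$. ∎

**Remark 3.** Take $r=\lceil\sqrt s\rceil$ and multiply this example by $\exp(-r)$. Its pointwise errors then satisfy $\varepsilon_j\le\exp(-j)$ for all $j$. In this class, $\Lambda$-Lipschitz Stiefel curves of width $s$ have worst-case error at least $\exp(-C\sqrt s)$, with $C=C(\rho,\Lambda)$. Bounded pairs achieve $C\exp(-cs)$ by Remark 2. This does not conflict with the asymptotic convergence of Stiefel interpolation for a fixed curve.

## 5. Examples and optimality

**Theorem 5.1.** *Fix $1<\rho'<\rho$ and $s\ge r\ge1$.*

*(a) Let $\beta>1/2$. There are real polynomials $A\in\mathcal A_\rho$ with arbitrarily small $\mu=\sup_{E_\rho}e_r(A)>0$ such that every bounded pair of width $r$ on $E_{\rho'}$ satisfies $\max_{[-1,1]}\|A-LR\|_F\ge\mu^\beta$.*

*(b) Let $\beta>1-r/(s+1)$. There are real polynomials $A\in\mathcal A_\rho$ with arbitrarily small $\varepsilon=\max_{[-1,1]}e_r(A)>0$ such that every bounded pair of width $s$ on $E_{\rho'}$ satisfies $\max_{[-1,1]}\|A-LR\|_F\ge\varepsilon^\beta$.*

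*Both statements allow complex factors.*

*Proof.* A bounded pair satisfies $\|A-LR\|_F\le4$ on $E_{\rho'}$. If its error on $[-1,1]$ is $\Delta\le1$, then (A.6) bounds its error on $E=E_{\rho'^\gamma}$ by $4\Delta^{1-\gamma}$. Since $\gamma>0$ is arbitrary, it suffices to prove a lower bound on each such $E$ with some fixed exponent smaller than $\beta$.

The examples depend on a parameter $\delta\to0$, and constants may depend on everything except $\delta$. They are uniformly bounded on $E_\rho$, so we omit their normalization.

(a) Choose $k$ with $k/(2k-1)<\beta$, and let
$$
y=\sum_{j<k}\binom{-k}jz^j\delta^{k-1-j}.
$$
This is a Taylor polynomial of $\delta^{2k-1}(z+\delta)^{-k}$. Hence $(z+\delta)^ky=\delta^{2k-1}+z^kx$ with a polynomial $x$ in $z$ and $\delta$. Put
$$
A_0=\begin{pmatrix}z^k&\delta^ky\\(z+\delta)^k&\delta^kx\end{pmatrix},\qquad A=A_0\oplus I_{r-1}.
$$
Then $\det A_0=-\delta^{3k-1}$, and the first column of $A_0$ has norm at least $(\delta/2)^k$ everywhere. Thus $0<\mu\le2^k\delta^{2k-1}$.

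Fix a closed disc in $E$ centered at zero. Suppose that a holomorphic function of rank at most $r$ is within $c\delta^k$ of $A$ on this disc. Its Schur complement with respect to the last $r-1$ rows and columns is a singular $2\times2$ function $B$ within $2c\delta^k$ of $A_0$.

If $2c<2^{-k}$, the first column of $B$ has no zero. The second column is then $g$ times the first, with $g$ holomorphic. On the boundary circle, $g=B_{12}/B_{11}=O(\delta^k)$, and by the maximum principle the same bound holds inside. Therefore
$$
B_{12}=gB_{11}=gz^k+O(\delta^{2k}).
$$
The coefficient of $z^{k-1}$ in $B_{12}$ is thus $O(\delta^{2k})$. Comparison with $\delta^ky$ shows that it also equals $\delta^k\big(\binom{-k}{k-1}+O(c)\big)$. This is impossible for small $c$ and $\delta$. The error on $E$ is hence at least $c\delta^k\ge c'\mu^{k/(2k-1)}$.

(b) Let $n=s+1$. Grouping the roots of unity gives $1-x^n=p(x)q(x)$ with real polynomials satisfying $\deg q=r$ and $p(0)=1$. Let $J$ be the nilpotent $n\times n$ Jordan block, and choose a real $z_0>1$ in $E$. Set
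$$
A(z)=\delta^{n-r}p\big((z-z_0)J/\delta\big),\qquad
\widetilde A(z)=\delta^rq\big((z-z_0)J/\delta\big).
$$
Since $J^n=0$, we have $A\widetilde A=\delta^nI$.

As $\delta\to0$, $\widetilde A(t)$ tends uniformly to a nonzero multiple of $(t-z_0)^rJ^r$, which has rank $n-r$ on $[-1,1]$. Hence
$$
\sigma_{r+1}(A(t))=\delta^n/\sigma_{n-r}(\widetilde A(t))\le C\delta^n,
$$
and $0<\varepsilon\le C\delta^n$. On the other hand, $A(z_0)=\delta^{n-r}I$. Its distance from the matrices of rank at most $s$ is $\delta^{n-r}\ge c\,\varepsilon^{1-r/n}$. ∎

## 6. Conclusions and final remarks

A bounded holomorphic matrix function of one variable that is pointwise close to rank $r$ on an ellipse is close, on any smaller ellipse, to a bounded holomorphic product of width $r$. For complex factors, the loss is exactly a square root, up to logarithms and a polynomial in $r$. If the pointwise error is known only on the real interval, an exponent $\beta<1$ requires $s+1\ge r/(1-\beta)$. It is attained on a sufficiently thin ellipse once $s\ge4$ and $s+1>2r/(1-\beta)$.

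The factors obtained here are not those of the SVD, and their construction uses $A$ at complex parameter values. The results are existence statements, and we have not studied a numerical implementation.

Three questions remain open. For real factors of width exactly $r$, we have located the optimal exponent in Theorem 2.3 only between $1/4$ and $1/2$. The exact value of $\theta^*(r,s)$ is not determined. Finally, both constructions rely on factorization theory in one complex variable, so several parameters will require a different argument.

## Appendix A. Tools from function theory

**(A.1) Transfer to a disc.** For $1<\rho'<\rho$, there are $a<1<b$ and a real conformal map from $\{|z|<b\}$ onto $E_\rho$ such that the preimage of $E_{\rho'}$ lies in $\{|z|<a\}$. It is obtained by rescaling the Riemann map that fixes zero and has positive derivative there.

**(A.2) Beurling–Lax theorem** [9]. Let $\mathcal M\subset L^2(\mathbb T;\mathbb C^r)$ be a closed subspace with $\zeta\mathcal M\subset\mathcal M$ and $H^2\subset\mathcal M\subset B^{-1}H^2$, where $B$ is a finite scalar Blaschke product. Then $\mathcal M=Q^{-1}H^2$ with $Q$ rational inner. Any orthonormal basis of $\mathcal M\ominus\zeta\mathcal M$ can serve as the columns of $Q^{-1}$. If $\mathcal M$ is invariant under the conjugation $f\mapsto\overline{f(\bar\zeta)}$, this basis, and hence $Q$, can be chosen real. The spaces $H^2\oplus K$ in Lemma 2.2 satisfy the hypotheses, since $\zeta/(\zeta-z)=1+z/(\zeta-z)$.

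**(A.3) Spectral factorization** [19, 9]. If $W$ is continuous and positive definite on $\mathbb T$, there is a unique holomorphic $G$ on $\mathbb D$ such that $G$ and $G^{-1}$ are bounded, $G(0)$ is positive definite, and $G^*G=W$ almost everywhere on $\mathbb T$. By uniqueness, $G$ is real if $W$ is real.

**(A.4) Normalization of a pair.** Let $L,R$ be holomorphic near a closed disc centered at zero on which $\|A\|_F\le1$. If their error exceeds one, replace them by the zero pair. Otherwise $\|LR\|_F\le2$. Factor $L^*L+\delta^2I=G^*G$ on the boundary circle. There,
$$
\|LG^{-1}\|_2\le1,\qquad\|GR\|_F^2=\|LR\|_F^2+\delta^2\|R\|_F^2\le9
$$
for small $\delta>0$. By the maximum principle, these bounds hold inside. The pair $LG^{-1},GR$ has the same product, and it is real if $L,R$ are.

**(A.5) Skoda's theorem in one variable** [14, Théorème 1]. Let $f$ be a holomorphic row vector on $\mathbb D$ with at least two entries, and let $\alpha>1$. If the right-hand side below is finite, there is a holomorphic column vector $c$ with $fc=1$ and
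$$
\int_{\mathbb D}|c|^2|f|^{-2\alpha}dS\le\frac\alpha{\alpha-1}\int_{\mathbb D}|f|^{-2\alpha-2}dS .
$$

**(A.6) Two-constants theorem** [12, 18]. Let $v$ be a finite sum of squared moduli of holomorphic functions. Suppose that $v\le C_0$ on $E_\rho$ and $v\le C_0\delta$ on $[-1,1]$, where $\delta\le1$. Then $v\le C_0\delta^{1-\gamma}$ on $E_{\rho^\gamma}$ for $0<\gamma<1$. This is the maximum principle for the subharmonic function $\log v((w+w^{-1})/2)$ on $1<|w|<\rho$.
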